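\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\dd}{{\rm d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\JK}{J_{\rm K}}
\newcommand{\mis}{\mathfrak{m}}
\newcommand{\step}[1]{\smallskip\noindent\underline{#1}\quad}

\begin{document}

\title{\textbf{Approximate equilibria and the threshold of deterrence\\ for insider trading with dynamic legal risk}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

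\begin{abstract}
We study the Kyle--Back game with dynamic legal risk at a fixed number $N$ of noise traders, with full price impact. The asset value is bounded and the noise intensity is constant. The prosecution hazard is any continuous nondecreasing function of trading speed that vanishes only at zero, and the sanction combines a criminal penalty of power type with a civil penalty on profit. We prove that $\epsilon$-equilibria, in which the insider may randomize, exist for every $\epsilon>0$, every $N$, and every horizon. No convexity, growth condition, or bound on trading speed is needed. The proof rests on a Borsuk--Ulam argument over the tree of order-flow histories. In every such equilibrium the insider's rent is, up to $\epsilon$, comparable to $\min\{\sqrt N,\cC\}$, where $\cC$ is an explicit evasion capacity of the enforcement scheme. With unrestricted speed, enforcement lowers the rent if and only if $\cC$ is finite. Otherwise the insider recovers the whole Kyle rent at vanishing expected penalty, and no exact equilibrium exists. This happens, for example, under quadratic penalties with any bounded hazard.
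\end{abstract}

\section{Introduction}

In the model of Kyle (1985), and in its continuous-time form due to Back (1992), an informed trader is restrained only by the effect of his orders on the price. An illegal insider is also restrained by the law. Equilibria with legal penalties have been obtained in one or two periods (Carr\'e, Collin-Dufresne, and Gabriel 2022; Kacperczyk and Pagnotta 2024; Ma, Xia, and Zhang 2025), and in continuous time when a quadratic penalty is assessed after trading ends (\c{C}etin 2025).

Qiao and Xia (2026) let enforcement run alongside trading. Prosecution arrives at a rate that responds to the insider's speed, and the sanction depends on his whole record. For a finite population they derive necessary conditions for equilibrium and leave existence open. They then let $N\to\infty$, posit trades of size $N^\gamma$ with a \textsl{stealth index} $\gamma<1/2$, and solve examples in which the price is constant. Two basic questions remain for the game itself. Does it have a solution? And how much of the insider's rent does enforcement remove?

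The closest general existence results are those of Qiao and Zhang (2025), for short horizons and additive costs, and of K\"uhn and Lorenz (2023), for discrete Kyle games. Qiao and Zhang propose limits of $\epsilon$-equilibria as the solution concept on a general horizon, and they say that the game \textsl{has a value} if $\epsilon$-equilibria exist for all $\epsilon>0$. We adopt this viewpoint. Under Assumption \ref{as} below, which includes a bounded asset value and a time-homogeneous hazard, the paper makes three contributions.

First, the game with dynamic legal risk always has a value (Theorem \ref{th:ex}). The payoff is nonconcave and path-dependent, and the insider may deviate at arbitrarily high speed. We therefore construct prices that fast trading cannot profitably manipulate. Exact equilibria do not exist in this generality, as our third result shows.

Second, a single number determines the order of the rent in all equilibria (Theorem \ref{th:rent}). If the hazard at speed $z$ is $\lambda(z)$ and the criminal penalty is proportional to $(\int|\theta_t|^{p\alpha}\dd t)^{1/p}$ with $p\alpha>1$, then, with unrestricted speed and up to $\epsilon$,
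\[
\text{rent}\asymp\min\bigg\{\sqrt N,\ \int_0^\infty\frac{\dd z}{(1+z^{\alpha-1}\lambda(z))^{p}}\bigg\}.
\]
The constants do not depend on $N$, and they depend on $\lambda$ only through a bound on $\lambda(1)$. The stealth index is a consequence of this formula, which also covers $\gamma\ge1/2$.

Third, with unrestricted speed, convergence of this integral is necessary and sufficient for any deterrence at all (Theorem \ref{th:test}). When it diverges, a sequence of ever faster bursts of trading defeats the regulator, whatever the penalty multipliers, and the insider has no exact best response. The threshold depends on the hazard at high speeds, which the large-population ansatz does not see.

Several tools are borrowed. We use the weak formulation of Qiao and Zhang (2025), the maximal-covariance description of the Kyle rent (De Meyer 2010; Back et al.\ 2021), chattering controls (El Karoui, Nguyen, and Jeanblanc-Picqu\'e 1987), and Markov chain approximation (Kushner and Dupuis 2001). Borsuk--Ulam methods were used for repeated games with one informed player by Simon, Spie\.z, and Toru\'nczyk (1995). Equivariance under the automorphisms of a binary tree comes from Gromov (2003) (see Memarian 2011), and our parity count follows B\'ar\'any (1980). The new step is to use this symmetry to select solutions whose continuation values are Lipschitz in the order flow.

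Section \ref{S2} sets up the game, Section \ref{S3} states the main theorems, and Section \ref{S4} draws the regulatory consequences. Section \ref{S5} concludes. The proofs are in Appendices \ref{A}, \ref{B}, and \ref{C}.

\section{Problem formulation}\label{S2}

Fix a horizon $T>0$. An \textsl{insider} (\textbf{IT}) observes the asset value $V$ and a private uniform random seed $U$. There are $N$ noise traders of constant intensity $\sigma>0$, and we write $\nu:=\sigma\sqrt N$. A \textsl{market maker} (\textbf{MM}) observes the total order flow $Q=\nu B$. Under a reference measure $\PP$, the process $B$ is a Brownian motion, and $B,V,U$ are independent. Brackets $\langle\cdot\rangle$ denote integration over $(V,U)$ with the path $B$ fixed.

A \textsl{strategy} is a progressively measurable trading rate $\theta_t=\theta(V,U;t,B_{[0,t]})$ with $|\theta|\le K$. The speed limit $K\in[1,\infty]$ is optional, and $K=\infty$ is the main case. Set
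\[
X^\theta:=\mathcal E\Big(\nu^{-1}\int_0^\cdot\theta_t\,\dd B_t\Big),\qquad \dd\PP^\theta:=X^\theta_T\,\dd\PP .
\]
When $X^\theta$ is a martingale, $B^\theta:=B-\nu^{-1}\int_0^\cdot\theta_t\dd t$ is a $\PP^\theta$-Brownian motion independent of $(V,U)$. A \textsl{pricing rule} is a progressively measurable functional $P$ of $B$ with values in the convex hull $[v_-,v_+]$ of the support of $V$. Put $D:=v_+-v_-$.

\subsection{Dynamic legal risk}

Let $p,\alpha\in[1,\infty)$ and $b,c\ge0$, and write $\varpi(z):=|z|^{p\alpha}\1_{\{b>0\}}$. The IT's cumulative hazard, criminal record, profit, and volume are
\[
\Lambda_t=\int_0^t\lambda(\theta_s)\dd s,\quad A_t=\int_0^t\varpi(\theta_s)\dd s,\quad G_t=\int_0^t\theta_s(V-P_s)\dd s,\quad \Upsilon_t=\int_0^t|\theta_s|\dd s .
\]
He is prosecuted at the time $\tau$ when $\Lambda$ reaches an independent unit exponential variable. Trading then stops, $V$ is announced, and he pays $\Pi_\tau$, where
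\[
\Pi_t:=\Pi(A_t,G_t),\qquad \Pi(x,y):=W(bx^{1/p},cy^+).
\]
Any disgorgement of gains is included in the second argument of $W$.

\begin{assumption}\label{as}
The value $V$ is bounded and not constant. The function $\lambda$ is even, continuous, nondecreasing on $\mathbb R_+$, and vanishes exactly at $0$. We have $b+c>0$. The function $W$ is Lipschitz and nondecreasing in each argument, and $W(x,y)/(x+y)$ lies between two positive constants.
\end{assumption}

This assumption is in force throughout. It covers sums and maxima of the two penalties. We call the penalty \textsl{speed-sensitive} if $b>0$ and $p\alpha>1$, and \textsl{speed-insensitive} otherwise.

\subsection{Profit maximization and equilibrium}

All strategies are required to be \textsl{admissible}: $X^\theta$ is a martingale, $\Lambda_T+A_T<\infty$ a.s., and $\E^\theta[\Upsilon_T]<\infty$. The IT's \textsl{rent} is
\begin{equation}\label{J}
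J(P;\theta):=\E^\theta\big[G_{\tau\wedge T}-\1_{\{\tau\le T\}}\Pi_\tau\big]=\E^\theta\int_0^Te^{-\Lambda_t}\big(\dd G_t-\Pi_t\,\dd\Lambda_t\big).
\end{equation}
The rational price before prosecution, and the mispricing of a rule $P$, are
\begin{equation}\label{P}
P^\theta_t:=\frac{\langle VX^\theta_te^{-\Lambda_t}\rangle}{\langle X^\theta_te^{-\Lambda_t}\rangle},\qquad
\mis(P;\theta):=\E^\theta\int_0^Te^{-\Lambda_t}(\nu+|\theta_t|)\,|P_t-P^\theta_t|\,\dd t .
\end{equation}

\begin{definition}
For $\epsilon\ge0$, a pair $(\theta,P)$ is an $\epsilon$-equilibrium if
\[
J(P;\theta)\ge\sup_{\theta'}J(P;\theta')-\epsilon\qquad\text{and}\qquad\mis(P;\theta)\le\epsilon .
\]
It is an exact equilibrium if $\epsilon=0$.
\end{definition}

As in Qiao and Zhang (2025), optimality is averaged over $V$. The supremum runs over all admissible strategies.

\begin{remark}
Qiao and Xia (2026) allow time-dependent coefficients, unbounded $V$, and lower-order terms in the penalty, which we do not treat. Their strategies are pure, and their MM does not condition on the absence of prosecution. We include the factor $e^{-\Lambda}$ in $P^\theta$ because prosecution is public. The lower bounds on $J$ below, the bound $J\le C\cC$, and the nonexistence of best responses use no rationality of the price, so they hold under either convention.
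\end{remark}

\subsection{The Kyle benchmark and order fragmentation}

Let $F$ be the nondecreasing function for which $F(B_T)$ has the law of $V$ under $\PP$, and let $H(t,x):=\E[F(x+B_{T-t})]$. Without legal risk, the equilibrium of Back (1992) has price $H(t,B_t)$ and rent
\[
\JK:=\nu\,\E[F(B_T)B_T]>0 .
\]
The next lemma collects the facts about this benchmark that we need. The speed limit is disregarded in (iii) and (iv).

\begin{lemma}\label{l:K}
(i) For every $(\theta,P)$ there is a $\PP^\theta$-Brownian motion $\hat B$ in the public filtration such that $|\E^\theta[G_{\tau\wedge T}]-\nu\E^\theta[V\hat B_T]|\le\mis(P;\theta)$. Hence $\E^\theta[G_{\tau\wedge T}]\le\JK+\mis(P;\theta)$.

(ii) Against the rule $H(t,B_t)$, every strategy has $J\le\JK$.

(iii) There are strategies with $|\theta^j|\le C_j\nu$ for which $\E^{\theta^j}[G_T]/\JK$ is independent of $(P,\nu)$ and tends to $1$. With $\Lambda$ set to zero, the mispricing of $H(t,B_t)$ under $\theta^j$ tends to $0$.

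(iv) For $0<m\le\nu$ there is a strategy with $|\theta|\le m$ and $\E^\theta[G_T]\ge c_0m$ for every $P$.

The constants $C_j,c_0>0$ depend only on $T$ and the law of $V$.
\end{lemma}

A \textsl{fragmentation} of a bounded strategy $\theta$ is a progressively measurable probability kernel $\mathsf k_t(\dd z)$ on a bounded subset of $[-K,K]$ with $\int z\,\dd\mathsf k_t=\theta_t$ and $\int|z|\,\dd\mathsf k_t=|\theta_t|$. Define $J(P;\mathsf k)$ and $\mis(P;\mathsf k)$ by \eqref{J} and \eqref{P}, with $\lambda(\theta_t)$ and $\varpi(\theta_t)$ replaced by their $\mathsf k_t$-averages. Thus the order flow reflects the average rate, while the regulator responds to the individual speeds.

\begin{lemma}\label{l:frag}
For every fragmentation $\mathsf k$ there are bounded strategies $\theta^j$ such that $J(P;\theta^j)\to J(P;\mathsf k)$ and $\mis(P;\theta^j)\to\mis(P;\mathsf k)$ for every pricing rule $P$.
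\end{lemma}

\section{Equilibrium existence and characterization}\label{S3}

\begin{theorem}\label{th:ex}
Let Assumption \ref{as} hold. For every $N\ge1$, $T>0$, $K\in[1,\infty]$, and $\epsilon>0$, there is an $\epsilon$-equilibrium $(\theta,P)$ with $\theta$ bounded. If $V$ has no atoms, $\theta$ can be chosen pure. If $K<\infty$, one can take $P=P^\theta$.
\end{theorem}

A fixed time grid is ill suited to this problem. An IT confined to the grid can gain by trading between its dates, and an MM confined to it misses information. We instead record the successive moves of $B$ by $\pm\sqrt h$, and let the IT trade so that his likelihood ratio depends only on their signs. A second difficulty is that, in an arbitrary equilibrium of the resulting finite game, one sign may have a large effect on the IT's continuation value. A fast trader could buy that sign cheaply. When legal costs are superlinear, Lemma \ref{l:BU} caps these effects by scaling down the profit at certain nodes, and we then show that such nodes carry negligible volume.

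The size of the rent is governed by the following quantity.

\begin{definition}
The evasion capacity is
\[
\cC=\cC(\lambda):=
\begin{cases}
\displaystyle\int_0^K\big(1+z^{\alpha-1}\lambda(z)\big)^{-p}\dd z&\text{if the penalty is speed-sensitive},\\[2mm]
\displaystyle\sup_{0<z<K}\frac{z}{1+\lambda(z)}&\text{otherwise}.
\end{cases}
\]
\end{definition}

\begin{theorem}\label{th:rent}
Let Assumption \ref{as} hold, and let $\lambda(1)\le\bar\lambda$. There are a constant $C$ and a function $\omega$ with $\lim_{x\to\infty}\omega(x)=\omega(\infty)=0$, depending only on $T$, the law of $V$, $(W,b,c,p,\alpha)$, and $\bar\lambda$, such that every $\epsilon$-equilibrium satisfies
\begin{gather}
C^{-1}\min\{\nu,\cC\}-\epsilon\le J(P;\theta)\le\min\{\JK+\epsilon,\ C\cC\},\label{rent}\\
J(P;\theta)\ge\big(1-\omega(\cC/\nu)\big)\JK-\epsilon,\label{near}\\
J(P;\theta)/D\le\E^\theta[\Upsilon_{\tau\wedge T}]\le C(\cC+\epsilon).\label{vol}
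\end{gather}
\end{theorem}

Since $\JK$ is a fixed multiple of $\nu$, the two sides of \eqref{rent} have the same order. The market lets the IT earn about $\nu$, the law lets him earn about $\cC$, and he obtains the smaller amount. For $K=\infty$, the capacity is finite exactly when
\begin{equation}\label{test}
\int_1^\infty\frac{\dd z}{(z^{\alpha-1}\lambda(z))^p}<\infty\quad\text{(speed-sensitive)},\qquad
\liminf_{z\to\infty}\frac{\lambda(z)}z>0\quad\text{(speed-insensitive)}.
\end{equation}

\begin{theorem}\label{th:test}
Let Assumption \ref{as} hold, let $K=\infty$, and fix $N$.

(i) If $\cC<\infty$, there is $d>0$ such that $J\le\JK-d+\epsilon$ in every $\epsilon$-equilibrium.

(ii) If $\cC=\infty$, then in every $\epsilon$-equilibrium $|J-\JK|\le\epsilon$ and the expected penalty is at most $2\epsilon$. Moreover, no pricing rule admits a best response. In particular, there is no exact equilibrium.
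\end{theorem}

\section{Stealth and regulatory impact}\label{S4}

The test \eqref{test} does not involve the size of the multipliers $b$ and $c$, so scaling up the penalties cannot repair a scheme that fails it. With unrestricted speed, civil penalties alone deter exactly when the hazard grows at least linearly. A regulator whose hazard is bounded deters exactly when there is a criminal penalty with
\[
\alpha>1+1/p .
\]
These statements are sharp finite-population counterparts of two conclusions of Qiao and Xia (2026), on the limits of higher penalties and on the role of criminal sanctions.

The quadratic penalty, $p=1$ and $\alpha=2$, lies on the threshold and fails. To see the mechanism, let the hazard be bounded. A burst of volume $x$ at speed $z$ is prosecuted with probability of order $x/z$ and creates a record of size $xz$. Its expected cost is of order $x^2$ at every speed, so speed alone does not help. Now split the volume into $n$ bursts, each so much faster than the last that the earlier record is negligible. The total cost is of order $n(x/n)^2$, which tends to zero. A hazard growing like $(\log z)^\zeta$ stops this escalation if and only if $\zeta>1$.

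We next specialize to the population scaling of Ma, Xia, and Zhang (2025) and Qiao and Xia (2026).

\begin{proposition}\label{p:index}
Let $K=\infty$ and $\lambda(z)=\lambda_0(N^{-\beta}z)$, where $\beta\ge0$ and $\lambda_0(z)\asymp|z|^\eta$ near $0$ for some $\eta\ge1$. Put $\gamma:=\beta\eta/(\eta+\alpha-1)$ if $b>0$, and $\gamma:=\beta$ if $b=0$. If $\cC(\lambda_0)=\infty$, then Theorem \ref{th:test} (ii) applies for every $N$. Otherwise $\cC\asymp N^\gamma$, and along any $\epsilon_N$-equilibria with $\epsilon_N=o(N^{\min\{\gamma,1/2\}})$ the following hold as $N\to\infty$.

(i) If $\gamma<1/2$, the rent and the expected volume are both of exact order $N^\gamma$.

(ii) If $\gamma=1/2$, then $0<\liminf J/\JK\le\limsup J/\JK<1$.

(iii) If $\gamma>1/2$, then $J/\JK\to1$.
\end{proposition}

When the capacity dominates the noise, prices also revert to those of the unregulated market. Let $S_t$ equal $P_t$ before $\tau$ and $V$ from $\tau$ on.

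\begin{proposition}\label{p:price}
Fix $T$, $V$, the penalty, and $\bar\lambda$. Along any sequence of markets with $\lambda(1)\le\bar\lambda$ and $\cC/\nu\to\infty$, and any $\epsilon$-equilibria with $\epsilon/\nu\to0$,
\[
\E^\theta|V-F(\hat B_T)|+\E^\theta\int_0^T|S_t-H(t,\hat B_t)|\,\dd t\longrightarrow0 .
\]
\end{proposition}

\begin{remark}
A tail condition is needed to justify the limiting equilibrium. Take $\lambda_0(z)=|z|/(1+|z|)$, $b>0$, $p=1$, $\alpha=2$, and $0<\beta<1$. These data fit Proposition 4.1 of Qiao and Xia (2026), which gives a limiting equilibrium with constant price. Here $\cC=\infty$, so Lemmas \ref{l:frag} and \ref{l:low} show that the rent attainable against that price is unbounded for every $N$. Fixing the seed shows that bounded pure deviations suffice. The $\epsilon$-equilibrium property in their Theorem 3.8 therefore requires an assumption on $\lambda_0$ at infinity.
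\end{remark}

\section{Conclusions}\label{S5}

Under Assumption \ref{as}, the game with dynamic legal risk has a value at every population size. The evasion capacity gives the order of the rent in all equilibria and, with unrestricted speed, decides whether enforcement has any effect on it. We have not proved that exact equilibria exist when the capacity is finite, nor that the limiting rent is then unique. These questions remain open, as does the extension to unbounded asset values.

\appendix

\section{Proofs in Section \ref{S2}}\label{A}

We often let the IT \textsl{quit} at a given nonnegative rate, using an exponential clock drawn from his seed. If he quits at rate $\lambda(\theta)$, the new strategy has expected $G_T$ equal to $\E^\theta[G_{\tau\wedge T}]$.

\begin{proof}[\bf Proof of Lemma \ref{l:K}]
(i) The public filtration $(\mathcal H_t)$ is generated by $B^\theta_t+\nu^{-1}\int_0^{t\wedge\tau}\theta_s\dd s$, $\1_{\{\tau\le t\}}$, and $V\1_{\{\tau\le t\}}$. By Bayes' rule, $\E^\theta[V|\mathcal H_t]=P^\theta_t$ on $\{t<\tau\}$. Let $\hat\theta_t:=\E^\theta[\theta_t|\mathcal H_t]$. The innovation
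\[
\hat B_t:=B^\theta_t+\nu^{-1}\int_0^{t\wedge\tau}(\theta_s-\hat\theta_s)\dd s
\]
is an $(\mathcal H_t)$-Brownian motion. Since $V$ is independent of $B^\theta$,
\[
\nu\E^\theta[V\hat B_T]=\E^\theta\int_0^{\tau\wedge T}V(\theta_t-\hat\theta_t)\dd t=\E^\theta\int_0^{\tau\wedge T}(V-P^\theta_t)\theta_t\,\dd t .
\]
The left side is at most $\JK$, because the comonotone coupling maximizes covariance.

(ii) Let $\phi(x):=\int_0^xF$. Then $\int_0^TH(t,B_t)\dd B_t=\phi(B_T)-\E[\phi(B_T)]$, so
\begin{equation}\label{back}
\E^\theta[G_T]=\nu\,\E^\theta[VB_T-\phi(B_T)]+\nu\,\E[\phi(B_T)].
\end{equation}
With $\phi^*$ the convex conjugate, this is at most $\nu\E[\phi^*(V)+\phi(B_T)]=\JK$. Apply this bound after quitting at rate $\lambda(\theta)$.

(iii) Take increasing finite partitions of $\mathbb R$ into intervals that generate the Borel sets. For the $j$th partition $(I_i)$, put $r^i(t,x):=\PP[B_T\in I_i|B_t=x]$. The IT draws an index $i$ such that $(V,i)$ has the joint law of $F(B_T)$ and the cell of $B_T$. He trades at rate $\nu\partial_x\log r^i(t,B_t)$ until $\varrho:=(1-1/j)T\wedge\inf\{t:|B_t|=j\}$, and then stops. This rate is bounded, and $X_t=r^i(t\wedge\varrho,B_{t\wedge\varrho})/r^i(0,0)$. Hence $\langle X\rangle=1$ and $\langle X\theta\rangle=0$, so $P$ drops out of the expected profit. With $F_j$ the cell average of $F$, that profit is $\nu\E[F_j(B_T)B_\varrho]\to\JK$.

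Without hazard, the rational price is $\E[F_j(B_T)|B_{[0,t\wedge\varrho]}]$, which tends to $H(t,B_t)$. Also $\langle X_t|\theta_t|\rangle\le\nu(T-t)^{-1/2}$. Dominated convergence gives the last claim.

(iv) Let $r_0:=\PP[V>\E V]$ and $\dd r=(m/\nu)r(1-r)\dd B$. Types above the mean trade at rate $m(1-r)$, and the others at rate $-mr$. Their densities are $r/r_0$ and $(1-r)/(1-r_0)$, so again $\langle X\theta\rangle=0$. The expected profit is
\[
m\big(\E[V|V>\E V]-\E[V|V\le\E V]\big)\int_0^T\E[r_t(1-r_t)]\dd t,
\]
and It\^o's formula gives $\E[r_t(1-r_t)]\ge r_0(1-r_0)e^{-t/4}$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{l:frag}]
Take fresh independent uniform variables $U'_0,U'_1,\dots$, and let $\E'$ integrate over them. Let $\theta^j_t$ be the $U'_{\lfloor jt\rfloor}$-quantile of $\mathsf k_t$, with density $X^j$. All moments of $X^j$ are bounded uniformly in $j$. Given $(B,V,U)$, the variable $X^j_{\lfloor jt\rfloor/j}$ is independent of $\theta^j_t$. Therefore
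\[
\E'[X^j_t\theta^j_t]=\theta_t\,\E'[X^j_t]+O(j^{-1/2})\quad\text{in }L^2(\PP).
\]
Gronwall's lemma, applied to $\dd\E'[X^j]=\nu^{-1}\E'[X^j\theta^j]\dd B$, gives $\E'[X^j_t]\to X^\theta_t$ in $L^2$.

Given $(B,V,U)$, the time blocks are independent. Thus the processes $(\Lambda,A,G,\Upsilon)$ of $\theta^j$ converge to those of $\mathsf k$, uniformly in probability, and they are equi-Lipschitz. It follows that $P^{\theta^j}_t$ converges in probability to the rational price of $\mathsf k$. The time integrals in \eqref{J} and \eqref{P} then converge boundedly in probability to limits that do not involve $U'$. Multiply by $X^j_T$ and take expectations.
\end{proof}

\section{Proofs in Section \ref{S3}}\label{B}

We first establish two lemmas on the capacity. Write $\rho(z):=(1+z^{\alpha-1}\lambda(z))^{-p}$, a nonincreasing function, and $q:=p\alpha$.

\begin{lemma}\label{l:up}
With $C$ independent of $\lambda$, $K$, and $\nu$, every path satisfies
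\begin{equation}\label{path}
G_t^+\le C\cC+\tfrac12\int_0^t\Pi_s\,\dd\Lambda_s .
\end{equation}
In the speed-sensitive case the same bound holds for $D\Upsilon_t$. In that case, with $\mathcal T:=\{t:\lambda(\theta_t)\Pi_t<2D|\theta_t|\}$,
\begin{equation}\label{cheap}
\int_{\mathcal T}|\theta_t|\1_{\{|\theta_t|>z\}}\dd t\le C\int_{(z/4)\wedge K}^K\rho(y)\dd y,\qquad z\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Suppose the penalty is speed-sensitive. Let $y=2^j\le K$ with $j\in\mathbb Z$, and consider the times in $\mathcal T$ at which $y\le|\theta_t|<2y$. At these times $A_t\le C(y/\lambda(y))^p$ and $\dd A_t\ge y^{q-1}|\theta_t|\dd t$. They therefore carry volume at most $Cy(y^{\alpha-1}\lambda(y))^{-p}$, and also at most $2Ty$. The smaller bound is at most $Cy\rho(y)\le2C\int_{y/2}^y\rho$. Summing over $j$ gives \eqref{cheap}. Outside $\mathcal T$ we have $D|\theta|\le\lambda(\theta)\Pi/2$, which gives the bound on $D\Upsilon_t\ge G^+_t$.

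In the speed-insensitive case, $\Pi\ge c_1G^+$ for some $c_1>0$, and $|z|\le\cC(1+\lambda(z))$. For $y:=2D\cC/c_1$,
\[
G_t^+\le y+D\cC\int_0^t\1_{\{G_s>y\}}(1+\lambda(\theta_s))\dd s\le y+D\cC T+\tfrac12\int_0^t\Pi_s\dd\Lambda_s.\qedhere
\]
\end{proof}

\begin{lemma}\label{l:low}
There is a function $\omega_0$ with $\omega_0(0+)=0$, depending only on the data listed in Theorem \ref{th:rent}, with the following property. If $0<r\le1/2$ and $|\theta|\le m\le r\cC$ for a finite constant $m$, then $\theta$ has a fragmentation with $\Lambda_T\le\omega_0(r)$ and
\[
J(P;\mathsf k)\ge\E^\theta[G_T]-\omega_0(r)\,m\qquad\text{for all }P .
\]
\end{lemma}

\begin{proof}
By lowering $K$ if necessary, assume $\cC<\infty$. Put $z_0:=r\cC$. Given a bounded schedule $z(t)\in[z_0,K]$, let $\mathsf k_t$ put mass $|\theta_t|/z(t)$ at $z(t)\,{\rm sgn}\,\theta_t$ and the remaining mass at $0$. Set
\[
\ell_1:=z_0\int_0^T\frac{\lambda(z(t))}{z(t)}\dd t,\qquad
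\ell_2:=\int_0^T\frac{\lambda(z(t))}{z(t)}\Big(z_0\int_0^tz(s)^{q-1}\dd s\Big)^{1/p}\dd t .
\]
Then $\Lambda_T\le\ell_1$, and \eqref{J} gives $J(P;\mathsf k)\ge\E^\theta[G_T]-Cm(\ell_1+\ell_2)$. In the speed-insensitive case $\Pi\le C\Upsilon$, so $\ell_2$ can be omitted. A constant $z$ with $z/(1+\lambda(z))\ge\cC/2$ then gives $\ell_1\le2r$.

In the speed-sensitive case, put $z_j:=2^jz_0$ and $a_j:=z_j\rho(z_j)\ge\int_{z_j}^{2z_j}\rho$. Take a finite initial range of indices with $z_j\le K$ and $\sum a_j\ge\cC/4$. Let $\varkappa:=2^{(q-1)/2}>1$, and call $j$ a \textsl{record} if $a_j\varkappa^j\ge a_i\varkappa^i$ for all $i<j$. If $j$ is not a record and $i$ is the last record before it, then $a_j\le\varkappa^{i-j}a_i$. Hence the sum $\Sigma$ of the $a_j$ over records is at least $\cC/C$. For a record $j$,
\[
\sum_{i\le j}a_iz_i^{q-1}\le(1-\varkappa^{-1})^{-1}a_jz_j^{q-1}=Cz_j^q\rho(z_j).
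\]
Run through the records in increasing order, spending time $Ta_j/\Sigma$ at speed $z_j$. The integrand of $\ell_2$ is then at most
\[
C(z_0/\Sigma)^{1/p}z_j^{\alpha-1}\lambda(z_j)\rho(z_j)^{1/p}\le Cr^{1/p}.
\]

Also $\ell_1\le Cr\sum_j\rho(z_j)\lambda(z_j)$. Put $\cC':=\max\{1,\cC\}$, and note that $\cC\ge(1+\bar\lambda)^{-p}$. There are at most $C\log(1/r)$ indices with $z_j\le\cC'$, and each contributes at most $1+\bar\lambda$. For the other indices, $\rho(z_j)\le\cC/z_j$ gives
\[
\rho(z_j)\lambda(z_j)\le\rho(z_j)^{1-1/p}z_j^{1-\alpha}\le(\cC'/z_j)^{\alpha-1/p}.
\]
These terms have a bounded sum because $\alpha>1/p$. Thus $\ell_1\le Cr\log(1/r)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th:rent}]
Write $\mathfrak p:=\E^\theta[\1_{\{\tau\le T\}}\Pi_\tau]=\E^\theta\int_0^{\tau\wedge T}\Pi\,\dd\Lambda$. By \eqref{path}, $J\le C\cC-\mathfrak p/2$. By Lemma \ref{l:K} (i), $J\le\JK+\epsilon$.

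For the lower bound in \eqref{rent}, fix $r$ with $\omega_0(r)\le c_0/2$. Apply Lemmas \ref{l:low} and \ref{l:frag} to the strategy of Lemma \ref{l:K} (iv) with $m=r\min\{\nu,\cC\}$. Applied to the strategies of Lemma \ref{l:K} (iii), the same lemmas give
\[
\sup_{\theta'}J(P;\theta')\ge\E^{\theta^j}[G_T]-\omega_0(r)C_j\nu\qquad\text{whenever }\cC/\nu\ge C_j/r .
\]
Choosing $j$ large and then $r$ small proves \eqref{near}.

The first inequality in \eqref{vol} is clear. Since $J\ge-\epsilon$, we have $\mathfrak p\le2(C\cC+\epsilon)$, and Lemma \ref{l:up} gives the second in the speed-sensitive case. In the other case use $|z|\le\cC(1+\lambda(z))$ and $\E^\theta[\Lambda_{\tau\wedge T}]\le1$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th:test}]
(i) For $\kappa\ge2$, apply the pathwise bound \eqref{path} to the hazard $\kappa\lambda$ and evaluate it at $\tau\wedge T$. This gives $\E^\theta[G_{\tau\wedge T}]\le C\cC(\kappa\lambda)+\kappa\mathfrak p/2$. By Lemma \ref{l:K} (i),
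\begin{equation}\label{strict}
J\le\JK+\epsilon-\tfrac2\kappa\big(\JK-C\cC(\kappa\lambda)\big).
\end{equation}
It remains to see that $\cC(\kappa\lambda)\to0$ as $\kappa\to\infty$. In the speed-sensitive case this is dominated convergence. In the other case, $\cC(\kappa\lambda)\le z+\cC(1+1/\lambda(z))/\kappa$ for every $z>0$.

(ii) By \eqref{near} and Lemma \ref{l:K} (i), $\JK-\epsilon\le J\le J+\mathfrak p\le\JK+\epsilon$.

Now fix any $P$, and let $J^*:=\sup_\theta J(P;\theta)$. Lemmas \ref{l:low} and \ref{l:frag} give $J^*\ge\E^\theta[G_T]$ for every bounded $\theta$, so $J^*\ge\JK>0$. The inequality extends to all admissible $\theta$. Indeed, stop when $\int\theta^2\dd t$ reaches $j$ and truncate the speed at $k$. As $k\to\infty$ the densities converge in $L^2$ and the profits stay bounded. Then let $j\to\infty$, using $\E^\theta[\Upsilon_T]<\infty$.

Quitting at rate $\lambda(\theta)$ now shows $J^*\ge J(P;\theta)+\mathfrak p$ whenever $\mathfrak p<\infty$. A best response therefore has $\mathfrak p=0$. Since $\Pi>0$ whenever $G>0$, it has $\theta=0$ a.e.\ on $\{G>0\}$. Hence $G\le0$ and $J\le0$, a contradiction.
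\end{proof}

\subsection*{A finite model and its selection lemma}

Measuring orders in units of $\nu$ changes only $V$, $\lambda$, $b$, and $K$. We therefore take $\nu=1$ for the rest of this appendix; the argument allows any $K>0$. Put $\psi:=\lambda+\varpi$. When $\cC<\infty$, we have
\begin{equation}\label{coer}
|z|\le C_\psi(1+\psi(z)),\qquad |z|\le K,
\end{equation}
and one of the following two cases holds.

\smallskip
\noindent Case S: $K<\infty$, or $\psi(z)/z\to\infty$ as $z\to\infty$.

\noindent Case L: $K=\infty$, the penalty is speed-insensitive, and $\kappa:=\liminf_{z\to\infty}\lambda(z)/z\in(0,\infty)$.
\smallskip

In Case L we assume for now that $\lambda$ is convex. It is then Lipschitz, and $\lambda(z)/z\to\kappa$.

Fix an integer $M$, a small $\delta$ with $1/\delta\in\mathbb N$, and a large $n$. Put $h:=(T-\delta)/n$. In Case S, fix also finite numbers $L\ge1$ and $K'$, with $K'=K$ if $K<\infty$, and put $\bar a:=K'/(1+K'\sqrt h)$. In Case L, put $L:=\infty$ and $\bar a:=h^{-1/2}-h$. The \textsl{actions} form a finite symmetric grid in $[-\bar a,\bar a]$ that contains $0$ and $\pm\bar a$ and has mesh at most $h$. Let $[V]\in[v_-,v_+]$ be a finite-valued rounding of $V$ with error at most $\delta$.

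A \textsl{state} is $s=(v,l,x,y)$, where $v$ is a value of $[V]$, and $l,x\in[0,M]$ and $y\in[-M,M]$ are multiples of $\delta$. The three counters will track $\Lambda$, $A$, and $G$. Write $\Pi(s):=\Pi(x,y)$. A state is \textsl{interior} if $l,x,|y|<M$. At any other state the action is $0$ and the counters are frozen.

The \textsl{nodes} are the words $w$ in $\{+1,-1\}$ of length less than $n$, and the leaves are the words of length $n$. A \textsl{configuration} $(u,\chi)$ assigns to each node a weight $\chi_w\in[-1,1]$ and, for each interior $s$, a mixed action $u_w(\cdot|s)$. Given a price $\pi_w$, put $g_w(s,a):=\chi_wa(v-\pi_w)$. Let $\mathsf Q^a_w$ be the Markov kernel that makes one of the moves
\[
l\to l+\delta,\qquad x\to x+\delta,\qquad y\to y+\delta\,{\rm sgn}\,g_w
\]
with respective probabilities $h\lambda(a)/\delta$, $h\varpi(a)/\delta$, and $h|g_w|/\delta$, and otherwise stays put. These probabilities are $O(\sqrt h)$.

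Starting from the law $\mu_\emptyset$ of $s_0:=([V],0,0,0)$, define forward, for $\varsigma=\pm1$,
\begin{equation}\label{fw}
\pi_w:=\frac{\sum_sv\,\mu_w(s)}{\sum_s\mu_w(s)},\qquad
\mu_{w\varsigma}(s'):=\sum_{s,a}\mu_w(s)u_w(a|s)(1+\varsigma a\sqrt h)(1-h\lambda(a))\mathsf Q^a_w(s,s').
\end{equation}
Let $Y=0$ at the leaves and at non-interior states. Define backward $Y_w(s):=\max_a\cB_w(s,a)$, where
\begin{gather*}
\bar Y_w:=\tfrac12(Y_{w+}+Y_{w-}),\qquad Z_w:=(Y_{w+}-Y_{w-})/(2\sqrt h),\\
\cB_w(s,a):=hg_w(s,a)-h\lambda(a)\Pi(s)+(1-h\lambda(a))\,\mathsf Q^a_w(\bar Y_w+haZ_w)(s).
\end{gather*}
All these quantities are continuous in $(u,\chi)$. The backward recursion is monotone, the action $0$ is available, and $M-y$ is a supersolution. Hence
\begin{equation}\label{Yb}
0\le\bar Y_w\le Y_w\le2M .
\end{equation}

\begin{lemma}\label{l:BU}
There is a configuration in which each $u_w(\cdot|s)$ is supported on maximizers of $\cB_w(s,\cdot)$ and, at every node,
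\[
\chi_w\ge0,\qquad \max\big\{\chi_w,\ \max_s|Z_w(s)|/L\big\}=1 .
\]
\end{lemma}

\begin{proof}
An automorphism $\iota$ of the tree is specified by one sign $\iota_w$ for each node, through $\iota(w\varsigma)=\iota(w)(\iota_w\varsigma)$. The group $\mathcal G$ of automorphisms acts on configurations by
\[
(\iota u)_{\iota(w)}(a|s):=u_w(\iota_wa|s),\qquad(\iota\chi)_{\iota(w)}:=\iota_w\chi_w .
\]
The recursions involve $a$ only through $|a|$, $\varsigma a$, and $\chi_wa$. Thus $\mu$, $\pi$, and $Y$ are carried from $w$ to $\iota(w)$ unchanged, while $Z_w$ is multiplied by $\iota_w$.

Let $\mathsf R(u,\chi)_w(\cdot|s)$ be the Euclidean projection of $u_w(\cdot|s)+\cB_w(s,\cdot)$ onto the simplex. Then $u=\mathsf R(u,\chi)$ is the required optimality condition. Extend $\mathsf R$ and $Z$ to the affine hull of the configurations by nearest-point projection. Let $u^\circ$ be the uniform strategy. For $t\in[0,1]$ define
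\[
\Phi_t(u,\chi):=\Big(u-(1-t)u^\circ-t\mathsf R(u,\chi),\ \big(\max\{|\chi_w|,\,t\max_s|Z_w(s)|/L\}-1\big)_w\Big).
\]
The domain and the target have the same dimension. The map is equivariant when $\mathcal G$ permutes the second group of coordinates without signs. All its zeros are configurations, so they form a compact set.

Every zero has trivial stabilizer. Suppose that $\iota\ne{\rm id}$ fixes a configuration, and take a shortest $w$ with $\iota_w=-1$. Then $\iota(w)=w$, so $\chi_w=0$ and $Z_w=0$. The $w$-coordinate of $\Phi_t$ is therefore $-1$.

On the open set where $\mathcal G$ acts freely, $\Phi_t$ thus descends to a homotopy of sections of a vector bundle over the quotient manifold. The rank equals the dimension, and the zero set is compact. The zeros of $\Phi_0$ are given by $u=u^\circ$ and $\chi_w=\pm1$. They are nondegenerate and form one orbit, so the initial section has exactly one zero. If $\Phi_1$ had no zero, a small smooth transversal perturbation of the homotopy would have as its zero set a compact one-dimensional manifold with exactly one boundary point. This is impossible. Finally, apply to a zero of $\Phi_1$ an automorphism with $\iota_w\chi_w\ge0$ for all $w$.
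\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th:ex}]
If $\cC=\infty$, take $P_t=H(t,B_t)$, against which no strategy earns more than $\JK$. Take $\theta^j$ from Lemma \ref{l:K} (iii) with $j$ large, and fragment it by Lemma \ref{l:low} with $r$ small. The hazard changes the rational price by at most $D(e^{\omega_0(r)}-1)$. Lemma \ref{l:frag} gives an $\epsilon$-equilibrium. From now on $\cC<\infty$.

\step{Step 1: Reductions.} In Case L it suffices to treat the convex envelope $\underline\lambda$ of $\lambda$, which also satisfies Assumption \ref{as} and belongs to Case L. Any payoff under $\lambda$ is matched or exceeded under $\underline\lambda$ by quitting at rate $\lambda-\underline\lambda$. Conversely, a bounded strategy has fragmentations with $\int\lambda\,\dd\mathsf k_t$ uniformly close to $\underline\lambda(\theta_t)$, and these leave $A$ unchanged. By Lemma \ref{l:frag}, an $\epsilon$-equilibrium for $\underline\lambda$ with bounded strategy gives a $2\epsilon$-equilibrium for $\lambda$.

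Next, stopping a strategy when $\Lambda+A$ reaches $R$ lowers its payoff by an amount that tends to $0$ as $R\to\infty$, uniformly in $(\theta,P)$. In the speed-sensitive case the loss is at most $D\E^\theta\int_{\mathcal T}\1_{\{\Lambda+A\ge R\}}e^{-\Lambda}|\theta|\dd t$. Speeds below a small $z_1$ contribute little, and by \eqref{cheap} so do speeds above a large $z_2$. At times in $\mathcal T$ with speed in $[z_1,z_2]$, the record $A$ is bounded, so $\Lambda\ge R/2$ for large $R$. In the speed-insensitive case $A\le\cC(T+\Lambda)$, so $\Lambda$ is uniformly large at the stopping time. The loss is at most $D\cC(T+1)e^{-\Lambda}$ evaluated there.

Fix $R$ so that the loss is below $\epsilon/2$, and choose $M>2+\max\{R,DC_\psi(T+R)\}$. A \textsl{deviation} will mean a strategy with $\Lambda_T+A_T\le R$, extended by zero after $T$. Its processes $\Lambda$, $A$, and $|G|$ stay below $M-2$.

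Below, $o(1)$ refers to $n\to\infty$ with $(M,\delta,L,K')$ fixed, uniformly over deviations. Constants $C_M$ do not depend on $(\delta,L,K',n)$, and constants $C$ do not depend on $n$.

\step{Step 2: The candidate.} Fix a configuration from Lemma \ref{l:BU}. Let $T_0=0$, let $T_{k+1}$ be the first time after $T_k$ at which $|B-B_{T_k}|=\sqrt h$, and let $\varsigma_{k+1}$ be the sign of that move. A subscript $k$ refers to the node $\varsigma_1\cdots\varsigma_k$. Write $\int_k$ for the time integral over $[T_k,T_{k+1}]$ and $\Delta_k:=T_{k+1}-T_k$. Sums run over $k<n$.

Set $P_t:=\pi_k$ on $[T_k,T_{k+1})$. On $[T_n,T)$ set
\[
P_t:=v_-+D\,\mathcal N\big((B_t-B_{T_n})/\sqrt{T-t}\big),
\]
where $\mathcal N$ is the standard normal distribution function. Formula \eqref{back} with $\phi(x)=v_+x^+-v_-x^-$ shows that no strategy earns more than $D\,\E^\theta\sqrt{(T-T_n)^+}$ after $T_n$.

The candidate strategy $\theta^\star$ privately simulates the states. At $T_k$ it draws $a_k\sim u_k(\cdot|s_k)$ and trades at rate
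\[
\theta^\star_t:=\frac{a_k}{1+a_k(B_t-B_{T_k})},\qquad T_k\le t<T_{k+1}.
\]
It then draws $s_{k+1}\sim\mathsf Q^{a_k}_k(s_k,\cdot)$. The rate is bounded, by $K'$ in Case S, and
\begin{equation}\label{X}
X^{\theta^\star}_{T_k}=\prod_{j<k}(1+\varsigma_{j+1}a_j\sqrt h).
\end{equation}
We let $\theta^\star$ run until $T_n$, and cut it off at $T$ in Step 6.

\step{Step 3: Matching a strategy with actions.} Let $\theta$ be $\theta^\star$ or a deviation, and write $\E$ for $\E^\theta$. Let $\E_k$ condition on $V$ and on the history up to $T_k$, including $s_k$. For $\theta^\star$ it also conditions on $a_k$, and for a deviation it conditions on that strategy's seed. Put $f(z):=(\lambda(z),\varpi(z),z)$, and define vectors $\xi_k=(\xi_k^1,\xi_k^2,\xi_k^3)$ as follows.
\begin{itemize}
\item For $\theta^\star$, let $\xi_k:=\int_kf(\theta^\star)$.
\item For a deviation in Case S, let $\theta':=\theta\1_{\{|\theta|\le K'\}}$ and $\xi_k:=\int_kf(\theta')$. Draw a point from the occupation law $\E_k[\int_k\1_{\{\theta'\in\cdot\}}]/\E_k[\Delta_k]$, and let $a_k$ be the nearest action.
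\item For a deviation in Case L, let $\xi_k:=\Delta_kf(\Delta_k^{-1}\int_k\theta)$, and let $a_k$ be the action nearest to $h^{-1}\E_k\int_k\theta$. Since $\E_k\int_k\theta=\sqrt h\,\E_k[\varsigma_{k+1}]$, we have $|\E_k\int_k\theta-ha_k|\le h^2$.
\end{itemize}
For deviations too, the counters move by $\mathsf Q_k^{a_k}$ until they leave the interior. All these draws use fresh randomness.

Put $e_{K'}:=R\sup_{z>K'}z/\psi(z)$ in Case S with $K=\infty$, and $e_{K'}:=0$ otherwise. We claim the following.
\begin{itemize}
\item[(a)] $0\le\xi^1_k\le\int_k\lambda(\theta)$, $0\le\xi^2_k\le\int_k\varpi(\theta)$, and $\sum|\xi^3_k-\int_k\theta|\le e_{K'}$.
\item[(b)] $\E[\Upsilon_{T_n}]+\E\sum h(|a_k|+\psi(a_k))\le C_M$ for large $n$, and $\E\sum|\xi_k|^2=o(1)$.
\item[(c)] $h\E_kf(a_k)=\E_k\xi_k+r_k$ with $\E\sum|r_k|=o(1)$. For a deviation in Case L, we claim only ``$\le$'' in the first two coordinates.
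\end{itemize}
Property (a) is immediate, by Jensen's inequality in Case L. Deviations have bounded volume by \eqref{coer}. The rate $\theta^\star$ has constant sign within a step, so $\E_k\int_k|\theta^\star|=h|a_k|$. For $\theta^\star$ we also have $\E\sum h\psi(a_k)=\E[l_n+x_n]\le2M$, and \eqref{coer} gives the first part of (b). For deviations, that part follows from (a), (c), and \eqref{coer}.

It\^o's formula gives $\Delta_k-h=-2\int_{T_k}^{T_{k+1}}(B_t-B_{T_k})\dd B_t$, and the integrand is bounded by $\sqrt h$. Therefore
\begin{equation}\label{clock}
\E\sum|\E_k\Delta_k-h|+\E\max_{k\le n}|T_k-kh|=O(\sqrt h).
\end{equation}
For deviations the maximum also tends to $0$ in $L^2$, so $\E\sum\Delta_k^2=o(1)$. By \eqref{clock} and the uniform continuity of $B^\theta$,
\begin{equation}\label{osc}
\E\max_k\sup_{T_k\le t\le T_{k+1}}\Big|\int_{T_k}^t\theta_s\dd s\Big|=o(1).
\end{equation}
Under $\theta^\star$, from any time within a step, the expected remaining volume of the step is at most $2\sqrt h$. By It\^o's formula again, its expected remaining duration is at most $5h$. The energy inequality for increasing processes gives
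\begin{equation}\label{en}
\E_k[\Delta_k^2]\le50h^2,\qquad\E_k\Big[\Big(\int_k|\theta^\star|\Big)^2\Big]\le4h^{3/2}|a_k| .
\end{equation}
We have $|\xi_k|\le C\Delta_k$ in Case S and $|\xi_k|\le C|\int_k\theta|$ in Case L. The second part of (b) follows, using \eqref{osc} and bounded volume for deviations in Case L.

In Case S, (c) follows from \eqref{clock}, the uniform continuity of $f$ on $[-K',K']$, and $\theta^\star=a_k+O(\sqrt h)$. In Case L only the first coordinate needs proof. Consider $\theta^\star$. If $|a_k|\le h^{-1/4}$, then $\theta^\star=a_k(1+O(h^{1/4}))$ and $\E_k\Delta_k=h(1+O(h^{1/4}))$. Otherwise $|\theta^\star|\ge h^{-1/4}/2$, so $\lambda(\theta^\star)=(\kappa+o(1))|\theta^\star|$. Either way the error is $o(1)h|a_k|$.

For a deviation, the function $\Psi(d,z):=d\lambda(z/d)$ is convex, positively homogeneous, and continuous on $\{d\ge0\}$. Jensen's inequality gives $\E_k\xi^1_k\ge\Psi(\E_k\Delta_k,\E_k\int_k\theta)$. For any $\zeta>0$, $\Psi$ is a Lipschitz function plus an error of at most $\zeta(d+|z|)$. By \eqref{clock}, the last expression can thus be replaced by $\Psi(h,ha_k)=h\lambda(a_k)$ with total error $o(1)$. This proves (c).

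\step{Step 4: Verification.} Let $I_k$ be the indicator that $s_k$ is interior, and put $g_k:=g_k(s_k,a_k)$ and $\vartheta_k:=1-\exp(-\int_k\lambda(\theta))$. Define the payoff computed from the counters by
\[
\tilde J(\theta):=\E\sum e^{-\Lambda_{T_k}}I_k\big[hg_k-\vartheta_k\Pi(s_k)\big].
\]
We show that
\begin{equation}\label{ver}
\tilde J(\theta)\le\E[Y_\emptyset(s_0)]+Le_{K'}+o(1),\qquad\tilde J(\theta^\star)=\E[Y_\emptyset(s_0)]+o(1).
\end{equation}
Put $\Xi_k:=Y_{k+1}(s_{k+1})+\Pi(s_k)\in[0,C_M]$. Telescoping gives
\begin{equation}\label{tel}
\tilde J(\theta)-\E[Y_\emptyset(s_0)]=\E\sum e^{-\Lambda_{T_k}}I_k\big[hg_k+Y_{k+1}(s_{k+1})-\vartheta_k\Xi_k-Y_k(s_k)\big].
\end{equation}

First, $\E\sum{\rm Var}_k(\Xi_k)\le C$. The expected number of counter moves is bounded and there are finitely many states, so it suffices to bound $\E\sum{\rm Var}_k(Y_{k+1}(s))$ for fixed $s$. In Case S each term is at most $L^2h$. In Case L, the inequality $Y_k(s)\ge\cB_k(s,a_k)$ gives $\E_kY_{k+1}(s)\le Y_k(s)+Ch(1+|a_k|)$. Expanding $(2M-Y_{k+1}(s))^2$ and using \eqref{Yb} and (b) then yields $\E\sum(Y_{k+1}(s)-Y_k(s))^2\le C$.

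By (a), $\vartheta_k\ge\xi^1_k-(\xi_k^1)^2$, and for $\theta^\star$ also $\vartheta_k\le\xi^1_k$. By (b) and the Cauchy--Schwarz inequality, the conditional covariances of $\Xi_k$ with $\xi^1_k$ and with $h\lambda(a_k)$ have total expected size $o(1)$. By (c), replacing $\vartheta_k$ with $h\lambda(a_k)$ in \eqref{tel} therefore lowers the right side by at most $o(1)$. For $\theta^\star$ it changes the right side by $o(1)$.

After this replacement, the conditional mean of the bracket, given also $a_k$, is
\[
\big[\cB_k(s_k,a_k)-Y_k(s_k)\big]+(1-h\lambda(a_k))\,\mathsf Q^{a_k}_kZ_k(s_k)\Big(\E_k\int_k\theta-ha_k\Big).
\]
The first term is nonpositive, and both terms vanish for $\theta^\star$. For a deviation in Case L the second term is $O(h^{3/2})$, since $|Z|\le M/\sqrt h$. In Case S we have $|Z|\le L$ and $(1-h\lambda(a_k))\mathsf Q^{a_k}_kZ_k=Z_k+O(h)$. By (a) and (c), the second terms then contribute at most $Le_{K'}+o(1)$. This proves \eqref{ver}.

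\step{Step 5: Nodes with $\chi<1$ carry little volume.} In Case L there are no such nodes. In Case S, for each fixed $s$, \eqref{Yb} gives
\[
(2M-Y_{k+1})^2\ge(2M-Y_k)^2-2(2M-\bar Y_k)Z_k\sqrt h\,\varsigma_{k+1}+hZ_k^2 .
\]
Hence $\E\sum hZ_k(s)^2\le4M^2+4ML\,\E[\Upsilon_{T_n}]$. If $\chi_k<1$, then $|Z_k(s)|=L$ for some $s$. It follows that $\E\sum h\1_{\{\chi_k<1\}}\le C_{M,\delta}/L$, with a constant depending only on $(M,\delta)$. By (b), for every $z>0$,
\[
\E\sum h|a_k|\1_{\{\chi_k<1\}}\le\frac{zC_{M,\delta}}L+C_M\sup_{z<z'<K}\frac{z'}{\psi(z')},
\]
where an empty supremum is $0$. Let $e_L$ be the infimum of the right side over $z$, and let $e_L:=0$ in Case L. Then $e_L$ does not depend on $K'$, and $e_L\to0$ as $L\to\infty$.

\step{Step 6: The true payoff.} Write ${\rm err}$ for a quantity bounded by $C_M(\delta^{1/(2p)}+e_L+e_{K'})+o(1)$. By (a)--(c), Step 5, and Doob's inequality,
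\[
\E\max_k\Big|G_{T_k}-\sum_{j<k}hg_j\Big|\le{\rm err}.
\]
The counters differ from $\sum_{j<k}I_jh(\lambda(a_j),\varpi(a_j),g_j)$ by martingales of variance at most $C_M\delta$. Up to their exit from the interior, we therefore have
\[
y_k=G_{T_k},\qquad l_k\le\Lambda_{T_k},\qquad x_k\le A_{T_k},
\]
apart from errors that are uniform in $k$. In $L^1$, the error is ${\rm err}$ in the first relation and at most $C_M\sqrt\delta+o(1)$ in the other two. For $\theta^\star$ all three relations are equalities in this sense. By the choice of $M$, a deviation leaves the interior with probability at most ${\rm err}$.

Let $k(\tau)$ be the step containing $\tau$, or $n-1$ if $\tau\ge T_n$. Then
\[
\tilde J(\theta)=\E\Big[\sum_{k\le k(\tau)}I_khg_k-\1_{\{\tau<T_n\}}I_{k(\tau)}\Pi(s_{k(\tau)})\Big].
\]
The oscillation of $G$ within a step is negligible by \eqref{osc}. For $\theta^\star$, so is that of $A$, by (b). The function $\Pi(x,y)$ is Lipschitz in $y$, and nondecreasing and $1/p$-H\"older in $x$. By Step 2 and \eqref{clock}, trading after $T_n$ earns at most $D\sqrt\delta+o(1)$. Hence $J(P;\theta)\le\tilde J(\theta)+{\rm err}$ for deviations.

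Under $\theta^\star$, the variables $\Lambda_{T_n}$ and $A_{T_n}$ are sums of a bounded counter, an $L^2$-bounded martingale, and a term that is $o(1)$ in $L^1$. They are thus uniformly integrable as $n\to\infty$, and so is $T_n+\Upsilon_{T_n}$. Since $nh=T-\delta$, the event $\{T_n>T\}$ has probability $o(1)$. Cutting $\theta^\star$ off at $T$ therefore changes its payoff by $o(1)$, and $J(P;\theta^\star)\ge\tilde J(\theta^\star)-{\rm err}$. With \eqref{ver}, every deviation satisfies
\begin{equation}\label{opt}
J(P;\theta)\le J(P;\theta^\star)+Le_{K'}+{\rm err}.
\end{equation}

\step{Step 7: The price.} Work under $\theta^\star$. Put $\mathsf p_k:=\prod_{j<k}(1-h\lambda(a_j))$. By \eqref{fw} and \eqref{X}, $\langle X_{T_k}\mathsf p_k\1_{\{s_k=s\}}\rangle=\mu_k(s)$, so $\langle X_{T_k}\mathsf p_k([V]-\pi_k)\rangle=0$. Consequently, whenever $|P^{\theta^\star}_{T_k}-\pi_k|>2\delta$,
\[
\delta\,\langle X_{T_k}e^{-\Lambda_{T_k}}\rangle\le D\,\langle X_{T_k}|e^{-\Lambda_{T_k}}-\mathsf p_k|\rangle .
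\]
Take $\PP$-expectations at the first such $k$. The probability that one occurs before $\tau$ is at most $(D/\delta)\E\max_k|e^{-\Lambda_{T_k}}-\mathsf p_k|$, which is $o(1)$ by (b) and (c).

By Doob's inequality, the squared maximal increments of the martingale $\E[V|\mathcal H_t]$ over the intervals $[T_k\wedge\tau,T_{k+1}\wedge\tau]$ have expected sum at most $4D^2$. By \eqref{en} and the Cauchy--Schwarz inequality, price moves within steps contribute $o(1)$ to the mispricing. The interval $[T_n,T]$, on which $\theta^\star=0$, contributes at most $D\delta+o(1)$. Using the uniform integrability of $T_n+\Upsilon_{T_n}$, we obtain
\begin{equation}\label{misp}
\mis(P;\theta^\star)\le C_M\delta+o(1).
\end{equation}

Now choose $\delta$ small. In Case S choose next $L$ large and then, if $K=\infty$, $K'$ large. Finally choose $n$ large. By Step 1, \eqref{opt}, and \eqref{misp}, the pair $(\theta^\star,P)$ is an $\epsilon$-equilibrium.

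\step{Step 8: The refinements.} Suppose $V$ has no atoms. Every strategy constructed above is bounded and depends on $V$ through a finite partition. Refine this partition into cells of small diameter, and use as seed the conditional quantile of $V$ within its cell. The joint law of cell and seed is unchanged, so $J$ and $\mis$ change by at most a constant times the diameter. The new strategy is pure.

Suppose $K<\infty$. Then $\Lambda_T\le T\lambda(K)$, and the densities $\dd\PP^{\theta'}/\dd\PP^\theta$ are bounded in $L^2(\PP^\theta)$, uniformly in $\theta$ and $\theta'$. Hence
\[
|J(P;\theta')-J(P^\theta;\theta')|\le C\,\E^{\theta'}\int_0^T|P_t-P_t^\theta|\dd t\le C\,\mis(P;\theta)^{1/2},
\]
with $C$ depending only on the data. If $(\theta,P)$ is an $\epsilon'$-equilibrium with $\epsilon'$ small enough, then $(\theta,P^\theta)$ is an $\epsilon$-equilibrium.
\end{proof}

\section{Proofs in Section \ref{S4}}\label{C}

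\begin{proof}[\bf Proof of Proposition \ref{p:index}]
The test \eqref{test} is invariant under rescaling of $z$, which gives the first claim. Suppose $\cC(\lambda_0)<\infty$, and let $\kappa\ge1$. In the speed-insensitive case, $\gamma=\beta$ and $\cC(\kappa\lambda)=N^\gamma\cC(\kappa\lambda_0)$.

In the speed-sensitive case, put $z=N^\gamma y$. For $z\le N^\beta$ we have $z^{\alpha-1}\lambda(z)\asymp y^{\eta+\alpha-1}$. The range $y\le1$ gives $\cC\ge N^\gamma/C$. Splitting the integral at $z=N^\beta$ gives
\[
\cC(\kappa\lambda)\le CN^\gamma\int_0^\infty\frac{\dd y}{(1+\kappa y^{\eta+\alpha-1})^p}+\frac{N^{\beta(1-p(\alpha-1))}}{\kappa^p}\int_1^\infty\frac{\dd y}{(y^{\alpha-1}\lambda_0(y))^p}.
\]
Here $p(\eta+\alpha-1)\ge p\alpha>1$ and $\beta(1-p(\alpha-1))\le\gamma$.

In both cases, therefore, $\cC\asymp N^\gamma$ and $\sup_NN^{-\gamma}\cC(\kappa\lambda)\to0$ as $\kappa\to\infty$. Since $\lambda(1)\le\lambda_0(1)$, Theorem \ref{th:rent} applies uniformly in $N$. It gives (i), (iii), and the lower bound in (ii). The upper bound in (ii) is \eqref{strict} with a large fixed $\kappa$.
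\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{p:price}]
By \eqref{near} and Lemma \ref{l:K} (i), $\E^\theta[V\hat B_T]\to\E[F(B_T)B_T]$. The marginals of $(V,\hat B_T)$ are fixed, and the comonotone coupling is the unique maximizer of their covariance. Hence $(V,\hat B_T)$ converges in law to $(F(B_T),B_T)$. As $F$ is bounded and a.e.\ continuous, $\E^\theta|V-F(\hat B_T)|\to0$. Finally, $H(t,\hat B_t)=\E^\theta[F(\hat B_T)|\mathcal H_t]$, so
\[
\E^\theta\int_0^T|S_t-H(t,\hat B_t)|\dd t\le\epsilon/\nu+T\,\E^\theta|V-F(\hat B_T)|\longrightarrow0.\qedhere
\]
\end{proof}

\end{document}
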